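\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,array}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RF}{\mathbf{R}(F)}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\im}{\mathrm{i}}

\title{On the convexity for the range set of few quadratic\\ and many affine functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dines' theorem and its non-homogeneous extensions tell exactly when two quadratic functions have a convex joint range. We study the joint range $\RF$ of a fixed number $r$ of quadratic functions and arbitrarily many affine functions. Membership in $\RF$ can be tested in polynomial time. We prove that, nevertheless, deciding whether $\RF$ is convex is complete for the universal theory of the reals for every $r\ge4$. For the same $r$, deciding whether its closure is convex is coNP-hard. The first proof encodes an arbitrary system of polynomial equations in the separation of level sets of four quadratics.

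In the other direction, for every fixed $r$ we give a polynomial-time convexity test for non-degenerate maps. These are the maps whose quadratic parts, on the null space of the affine part, have either a regular common zero or no non-trivial common zero. They include almost all data and all maps with a positive definite combination of Hessians. For $r\le2$ the test needs no assumption. The complexity for degenerate maps with $r=3$ is left open.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f_i(x)=x^TA_ix+2a_i^Tx+a_{i0}$, $i=1,\dots,r$, be quadratic functions on $\R^n$ with symmetric $A_i$, and let $L:\R^n\to\R^k$ be affine. We put $Q=(f_1,\dots,f_r)$, $F=(Q,L)$ and
$$\RF=\{(Q(x),L(x))~|~x\in\R^n\}\subset\R^{r+k}.$$
Any family of quadratic functions whose Hessians span an $r$-dimensional space takes this form after an invertible linear change of the target. Our subject is the following problem, in which $r\ge1$ is fixed while $n$ and $k$ are arbitrary:
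$$({\rm P}_r):\quad\text{Given $F$ with rational coefficients, decide whether $\RF$ is convex.}$$
Convexity of $\RF$ means that the system $F(x)=y$ is solvable whenever its semidefinite relaxation is, for every right-hand side $y$ (see Section~\ref{sec:impl}).

Dines \cite[1941]{Dines} proved that two quadratic forms always have a convex range. Polyak \cite[1998]{Polyak} allowed linear terms when $n\ge2$ and some combination of the Hessians is positive definite. Flores-Baz\'an and Opazo \cite[2016]{FO16} characterized all pairs with a convex range. Nguyen, Chu and Sheu \cite[2022]{NCS} then showed that a pair has a non-convex range exactly when a level set of one function separates a level set of the other, and they derived a polynomial-time test.

In \cite{NCS}, separation can always be traced to an \emph{affine} combination of the two functions. This suggests asking how much non-convexity affine functions can create. Beck \cite[2007]{Beck} and Xia, Wang and Sheu \cite[2016]{XWS} studied $r=1$. The closest work to ours is that of Flores-Baz\'an and Opazo \cite[2021]{FO21}. They related the convexity of $\RF$ to that of lower-dimensional images, gave geometric conditions for $r=1,2$, and corrected a statement of \cite{XWS}.

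On the computational side, Ramana and Goldman \cite[1995]{RG} showed that recognizing convex ranges is NP-hard when the number of quadratic functions is unbounded. Problems with a fixed number of quadratics are usually tractable. By Barvinok \cite[1993]{Barvinok} and Grigoriev and Pasechnik \cite[2005]{GP}, solvability of a fixed number of quadratic equations is decidable in polynomial time. Linear equations can be eliminated beforehand, so the same holds for membership in $\RF$. Our main result is that convexity behaves differently.

To state it, let $V$ be the null space of the linear part of $L$, and let
$$H(x)=(x^TA_1x,\dots,x^TA_rx).$$
A \emph{zero at infinity} is a vector $v\in V\setminus\{0\}$ with $H(v)=0$. It is \emph{regular} if the derivative of $H|_V$ at $v$ maps $V$ onto $\R^r$. We call $F$ \emph{degenerate} if it has zeros at infinity and none of them is regular.

The class $\exists\R$ consists of the problems that reduce in polynomial time to real solvability of polynomial equations with integer coefficients \cite{SS}. It contains NP. The class of complementary problems is $\forall\R$.

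\begin{theorem}\label{thm:main}
Fix $r\ge1$.
\begin{enumerate}
\item[(a)] If $r\ge4$, then $({\rm P}_r)$ is $\forall\R$-complete, and deciding whether the closure of $\RF$ is convex is coNP-hard.
\item[(b)] Non-degenerate maps can be recognized in polynomial time, and for them $({\rm P}_r)$ can be solved in polynomial time.
\item[(c)] If $r\le2$, then $({\rm P}_r)$ can be solved in polynomial time for all maps.
\end{enumerate}
\end{theorem}

Time is measured in bit operations, and the exponent in (b) depends on $r$. Parts (a) and (b) are the main contributions. Part (c) concerns a case already studied geometrically in \cite{FO21}, and what we add there is a polynomial-time test. For degenerate maps with $r=3$ we prove only membership in $\forall\R$. Table~\ref{tab} summarizes the situation.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
\hline
Source & Class of maps & Result\\ \hline
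1941 \cite{Dines} & two quadratic forms & always convex\\
1995 \cite{RG} & $r$ unbounded & NP-hard\\
2016 \cite{FO16} & $r=2$, $k=0$ & characterization\\
2021 \cite{FO21} & mainly $r\le2$, any $k$ & geometric conditions\\
2022 \cite{NCS} & $r=2$, $k=0$ & separation; polynomial time\\ \hline
This paper & $r\le2$, any $k$ & polynomial time\\
 & fixed $r$, any $k$, non-degenerate & polynomial time\\
 & fixed $r\ge4$, any $k$ & $\forall\R$-complete\\ \hline
\end{tabular}
\caption{Results on the convexity of $\RF$.}\label{tab}
\end{table}

The remaining sections are arranged as follows.
\begin{itemize}
\item Section~\ref{sec:prelim} expresses convexity through the sections of $\RF$.
\item Section~\ref{sec:four} constructs the hard instances and proves part (a).
\item Section~\ref{sec:char} characterizes non-convexity for non-degenerate maps and for $r=2$.
\item Section~\ref{sec:alg} turns these characterizations into a procedure, which proves (b) and (c).
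\item Section~\ref{sec:impl} draws consequences for semidefinite relaxations and for certificates.
\end{itemize}

For $\lambda\in\R^r$ we write $f_\lambda=\sum\lambda_if_i$ and $A_\lambda=\sum\lambda_iA_i$. We put $g_i(x)=A_ix+a_i$ and $g_\lambda=\sum\lambda_ig_i$, so that $\nabla f_\lambda=2g_\lambda$. For a subspace $U$, the restriction of the form $A_\lambda$ to $U$ is $A_\lambda|_U$, and its kernel is
$$U_\lambda=\{v\in U~|~A_\lambda v\perp U\}.$$
The symbols $\mathcal N(M)$, $\mathcal R(M)$ and $M^\dagger$ stand for the null space, the range and the Moore--Penrose inverse of a matrix $M$. A \emph{flat} is an affine subspace.

\section{Sections of the Range Set and Separation}\label{sec:prelim}

We use the notion of separation of Nguyen and Sheu \cite[2019]{NS}, in the form given in \cite[Proposition 3]{NCS}, for arbitrary sets.

\begin{definition}
The level set $\{f=0\}$ separates $X\subset\R^n$ if $f$ has no zero on $X$ and takes both signs there.
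\end{definition}

The \emph{section} of $\RF$ over $u=L(x)$ is $\{y~|~(y,u)\in\RF\}=Q(x+V)$. The next lemma is essentially the criterion of Ramana and Goldman \cite{RG}; see also \cite{FO21}.

\begin{lemma}\label{lem:RG}
For every flat $x+U$,
$$\conv Q(x+U)=Q(x+U)+\conv H(U).$$
Moreover, $\RF$ is convex if and only if
\begin{equation}\label{eq:RG}
Q(x)+H(h)\in Q(x+V)\qquad\text{for all }x,h\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
Let $t_j\ge0$, $\sum t_j=1$ and $\bar x=\sum t_jx_j$. The two inclusions follow from
$$\sum t_jQ(x_j)=Q(\bar x)+\sum t_jH(x_j-\bar x)$$
and
$$Q(x')+\sum t_jH(v_j)=\sum\frac{t_j}2\big(Q(x'+v_j)+Q(x'-v_j)\big).$$
Since $H(U)$ is a cone, its convex hull consists of the finite sums of its elements. Hence $Q(x+U)$ is convex exactly when it is stable under adding elements of $H(U)$. Applying this to $F$, whose quadratic part is $(H,0)$, gives \eqref{eq:RG}.
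\end{proof}

Two elementary facts will be used without further mention.
\begin{enumerate}
\item[(a)] The function $f_\lambda$ is bounded below on $x+U$ if and only if $A_\lambda|_U\succeq0$ and $g_\lambda(x)\perp U_\lambda$.
\item[(b)] In that case its minimizers are the points $x'\in x+U$ with $g_\lambda(x')\perp U$. They form a non-empty flat with direction $U_\lambda$.
\end{enumerate}

We also need the following result.

\begin{theorem}[Grigoriev and Pasechnik {\cite[Theorem 1.2, Corollary 1.6]{GP}}]\label{thm:GP}
Let $G:\R^n\to\R^m$ have components of degree at most two, and let $\Pi$ be a polynomial of degree $\delta$ in $m$ variables. Whether $\Pi(G(x))=0$ has a real solution can be decided with $(\delta n)^{O(m)}$ arithmetic operations and comparisons in the ordered ring of the coefficients. For integer data, the bit sizes grow by a factor of at most $(\delta n)^{O(m)}$.
\end{theorem}

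\section{Separation of Level Sets of Four Quadratic Functions}\label{sec:four}

Our starting point is the map $(z,w)\mapsto(z^2,\|w\|^2-|z|^2)$ with $z\in\mathbb C$. It consists of three real forms with no common non-trivial zero and no definite combination. Such triples are described by Blekherman and Dunbar \cite[2024]{BD}. We deform this map so that it has common zeros along $p$ separate blocks of variables. Each block will then test one equation.

For $j=1,\dots,p$ let
$$\omega_j=\frac{1+j\im}{1-j\im},\qquad\text{and put}\quad\kappa=\frac1{2p^5}.$$
The $\omega_j$ are distinct points of the unit circle with rational coordinates.

\begin{lemma}\label{lem:circle}
Let $\rho_1,\dots,\rho_p\ge0$, and let $\rho_j$ be the largest of them. Then
$$\sum_l\rho_l-\Big|\sum_l\rho_l\omega_l\Big|\ \ge\ \kappa\sum_{l\ne j}\rho_l.$$
\end{lemma}

\begin{proof}
We may assume $\rho_j>0$. Put $\sigma=\sum\rho_l$ and $\zeta=\sum\rho_l\omega_l$. For $l\ne m$,
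$$|\omega_l-\omega_m|^2=\frac{4(l-m)^2}{(1+l^2)(1+m^2)}\ge p^{-4}.$$
Therefore
$$\sigma^2-|\zeta|^2=\sum_{l<m}\rho_l\rho_m|\omega_l-\omega_m|^2\ge p^{-4}\rho_j\sum_{l\ne j}\rho_l.$$
Now divide by $\sigma+|\zeta|\le2p\rho_j$.
\end{proof}

Let $\alpha_j,\beta_j,\gamma_j$, $j=1,\dots,p$, be affine functions on $\R^k$, and let
$$Z=\{u\in\R^k~|~\alpha_j(u)\beta_j(u)=\gamma_j(u),\ j=1,\dots,p\}.$$
For $x=(u,z,s,t)\in\R^k\times\mathbb C\times\R^p\times\R^p$ put $\rho_j=s_j^2+t_j^2$ and define
\begin{equation}\label{eq:gadget}
\begin{aligned}
f_1+\im f_2&=z^2+\sum_j\rho_j\omega_j,\\
f_3&=\sum_j\rho_j-|z|^2+\sum_j\big(\beta_j(u)s_j+\gamma_j(u)t_j\big),\\
f_4&=\sum_j\big(s_j+\alpha_j(u)t_j\big),\qquad\qquad L(x)=u.
\end{aligned}
\end{equation}
Thus $f_1,\dots,f_4$ are real quadratic functions of $k+2+2p$ real variables.

\begin{theorem}\label{thm:universal}
Let $F$ be given by \eqref{eq:gadget}.
\begin{enumerate}
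\item[(a)] If $u\notin Z$, the section of $\RF$ over $u$ is $\R^4$.
\item[(b)] If $u\in Z$ and $T$ is large, then $\{f_1=0\}$ separates $\{f_2=0,\,f_3=-T,\,f_4=0,\,L=u\}$, and the section over $u$ is non-convex.
\end{enumerate}
Hence $\RF=\R^{4+k}$ if $Z=\emptyset$, and $\RF$ is non-convex otherwise.
\end{theorem}

\begin{proof}
We fix $u$ and omit it from $\alpha_j,\beta_j,\gamma_j$.

\noindent[Proof of (a)]: Choose $j$ with $\delta=\gamma_j-\alpha_j\beta_j\ne0$. Let $y\in\R^4$ and $\eta=y_1+\im y_2$. For $\tau\in\R$ set
$$t_j=\tau,\qquad s_j=y_4-\alpha_j\tau,\qquad s_l=t_l=0\quad(l\ne j),$$
and let $z$ be a square root of $\eta-\rho_j\omega_j$. Then $(f_1,f_2,f_4)=(y_1,y_2,y_4)$ and
$$f_3=\big(\rho_j-|\eta-\rho_j\omega_j|\big)+\beta_jy_4+\delta\tau.$$
The bracket is continuous in $\tau$ and has absolute value at most $|\eta|$. So $f_3=y_3$ for some $\tau$.

\noindent[Proof of (b)]: Put $\tau_l=s_l+\alpha_lt_l$. Since $u\in Z$, we have $\beta_ls_l+\gamma_lt_l=\beta_l\tau_l$. Suppose that $f_1=f_2=f_4=0$. Then $|z|^2=|\sum\rho_l\omega_l|$ and $\sum\tau_l=0$. Let $\rho_j$ be the largest of the $\rho_l$, and put $R=(\sum_{l\ne j}\rho_l)^{1/2}$. For $l\ne j$ we have $|\tau_l|\le(1+\alpha_l^2)^{1/2}R$. Lemma~\ref{lem:circle} gives
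$$f_3\ \ge\ \kappa R^2+\sum_{l\ne j}(\beta_l-\beta_j)\tau_l\ \ge\ \kappa R^2-KR\ \ge\ -\frac{K^2}{4\kappa},$$
where the constant $K$ does not depend on $(z,s,t)$. Hence $(0,0,-T,0)$ is not in the section when $T>K^2/(4\kappa)$.

On the other hand, take $s=t=0$ and $z=\sqrt T$ or $z=\im\sqrt T$. These points are mapped by $Q$ to $(T,0,-T,0)$ and $(-T,0,-T,0)$. This proves both assertions.
\end{proof}

\begin{example}\label{ex:sqrt2}
Take $p=k=1$, $\alpha_1=\beta_1=u$ and $\gamma_1=2$. Then
$$F=\big(z_1^2-z_2^2,\ \ 2z_1z_2+s^2+t^2,\ \ s^2+t^2-z_1^2-z_2^2+us+2t,\ \ s+ut,\ \ u\big).$$
The range contains every point of $\R^5$ with $u\ne\pm\sqrt2$. In particular, it contains every rational point. Yet it is not convex.
\end{example}

In Example~\ref{ex:sqrt2} the closure of the range is convex. The next theorem shows that passing to the closure does not make the problem tractable.

\begin{theorem}\label{thm:closure}
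For $r=4$ it is NP-hard to distinguish the maps for which the closure of $\RF$ is non-convex from those with $\RF=\R^{4+k}$.
\end{theorem}

\begin{proof}
We reduce from positive one-in-three satisfiability, which is NP-complete \cite{Schaefer}. The input is a family of three-element subsets of $\{1,\dots,p-1\}$, with $p\ge4$. A solution is a set that meets each of them in exactly one element. Let
$$\Xi=\{\xi\in\R^p~|~\xi_p=1,\ \ \xi_a+\xi_b+\xi_c+\xi_p=0\text{ for each given }\{a,b,c\}\}.$$
Solutions correspond to the points of $\Xi\cap\{\pm1\}^p$. The flat $\Xi$ contains $(-\frac13,\dots,-\frac13,1)$. Compute a rational affine bijection $u\mapsto\xi(u)$ from $\R^k$ onto $\Xi$. With $\varepsilon=\kappa/(3p^2)$, define
\begin{align*}
f_1+\im f_2&=z^2+\sum_js_j^2\omega_j,\\
f_3&=\|s\|^2-|z|^2+\varepsilon\big(p\|t\|^2-(1-\tfrac1p)\|s\|^2\big),\\
f_4&=\xi(u)^T(s+t),\qquad\qquad L=u.
\end{align*}
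For $w=(s,t)$ and $\eta\in\mathbb C$ put
$$\varphi_\eta(w)=\|s\|^2-\Big|\eta-\sum_js_j^2\omega_j\Big|+\varepsilon\big(p\|t\|^2-(1-\tfrac1p)\|s\|^2\big).$$
Eliminating $z$, we see that $(y,u)\in\RF$ if and only if some $w$ satisfies
\begin{equation}\label{eq:elim}
\xi(u)^T(s+t)=y_4,\qquad\varphi_\eta(w)=y_3,\qquad\text{where }\eta=y_1+\im y_2.
\end{equation}
The function $\varphi_0$ is continuous and homogeneous of degree two, and $|\varphi_\eta-\varphi_0|\le|\eta|$. Let $W_\xi=\{(s,t)~|~\xi^T(s+t)=0\}$.

\medskip\noindent[No solution exists]: Let $\xi\in\Xi$. We claim that
\begin{equation}\label{eq:small}
p\,\xi_j^2<(1-\tfrac1p)\|\xi\|^2\qquad\text{for some }j.
\end{equation}
Otherwise $\hat\xi=\sqrt p\,\xi/\|\xi\|$ satisfies $\hat\xi_j^2\ge1-\frac1p\ge\frac12$ for all $j$. Then also $\hat\xi_j^2\le p-(p-1)(1-\frac1p)<2$ for all $j$. Since $3/\sqrt2>\sqrt2$, four such numbers with sum zero comprise two positive and two negative ones. The sign vector of $\xi$ would thus lie in $\Xi$, a contradiction.

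Take $j$ as in \eqref{eq:small}, and let $e_j$ be the $j$-th unit vector. Then $w^-=(e_j,-\xi_j\xi/\|\xi\|^2)$ lies in $W_\xi$, and $\varphi_0(w^-)<0$. For any non-zero $t\perp\xi$, the vector $w^+=(0,t)$ lies in $W_\xi$, and $\varphi_0(w^+)>0$. For all $w_0$ and $\eta$,
$$\varphi_\eta(w_0+\tau w^\pm)/\tau^2\to\varphi_0(w^\pm)\qquad(\tau\to\infty).$$
So $\varphi_\eta$ takes every real value on every translate of $W_\xi$. By \eqref{eq:elim}, $\RF=\R^{4+k}$.

\medskip\noindent[A solution exists]: Let $\xi=\xi(u)\in\{\pm1\}^p$ and $(s,t)\in W_\xi$. Choose $j$ with $|s_j|$ largest, and put $R=(\sum_{l\ne j}s_l^2)^{1/2}$. By the Cauchy--Schwarz inequality,
$$p\|t\|^2\ge(\xi^Tt)^2=(\xi^Ts)^2\ge s_j^2-2\sqrt p\,|s_j|R.$$
Together with Lemma~\ref{lem:circle}, this gives
$$\varphi_0(s,t)\ \ge\ (\kappa-\varepsilon)R^2-2\varepsilon\sqrt p\,|s_j|R+\frac\varepsilon p\,s_j^2.$$
The right side is positive definite in $(R,|s_j|)$, because $\varepsilon(p^2+1)<\kappa$. Also $\varphi_0(0,t)=\varepsilon p\|t\|^2$. Hence $\varphi_0>0$ on $W_\xi\setminus\{0\}$.

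By compactness of the unit sphere, there is $\delta>0$ such that $\varphi_0(w)\ge0$ whenever $\|u'-u\|\le\delta$ and $|\xi(u')^T(s+t)|\le\delta\|w\|$. Suppose that $(y,u')\in\RF$ with $\|u'-u\|\le\delta$, $|\eta|\le1$ and $|y_4|\le1$. Then the vector $w$ in \eqref{eq:elim} has $\varphi_0(w)\ge0$ or $\|w\|<1/\delta$. So $y_3\ge\varphi_0(w)-1$ is bounded below, uniformly over these points. For large $T$, the point $(0,0,-T,0,u)$ therefore lies outside the closure of $\RF$. It is the midpoint of the two points $(\pm T,0,-T,0,u)\in\RF$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Introducing a variable for each intermediate result converts any integer polynomial system, in polynomial time, into equations of the forms $u_a=1$, $u_a+u_b=u_c$ and $u_au_b=u_c$. Each has the shape $\alpha\beta=\gamma$ with $\alpha,\beta,\gamma$ affine. So deciding whether $Z\ne\emptyset$ is $\exists\R$-hard, and $({\rm P}_4)$ is $\forall\R$-hard by Theorem~\ref{thm:universal}. Theorem~\ref{thm:closure} gives the statement on closures. For $r>4$, append $r-4$ products of pairs of new variables. This multiplies the range by $\R^{r-4}$.

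It remains to prove membership in $\forall\R$, which holds for every fixed $r$. A problem lies in $\exists\R$ if its positive instances have real certificates that can be verified with polynomially many real arithmetic operations and comparisons, using only rational constants \cite{BC,EHM}. By Lemma~\ref{lem:RG}, non-convexity is certified by a pair $(x,h)$ for which
$$\|Q(x+v)-Q(x)-H(h)\|^2=0$$
has no solution $v\in V$. Theorem~\ref{thm:GP} verifies this with $n^{O(r)}$ operations.
\end{proof}

\section{Characterising Non-convexity of $\RF$}\label{sec:char}

The maps of Section~\ref{sec:four} have $A_4|_V=0$, so none of their zeros at infinity is regular. We now treat non-degenerate maps, and afterwards all maps with $r=2$. The case of a regular zero is standard.

\begin{lemma}\label{lem:regular}
If $F$ has a regular zero at infinity, then $\RF=\R^r\times L(\R^n)$, which is convex.
\end{lemma}

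\begin{proof}
Let $v$ be a regular zero, $x\in\R^n$ and $y\in\R^r$. For $w\in V$ put
$$\Psi(\varepsilon,w)=H(w)+2\varepsilon\big(g_i(x)^Tw\big)_{i=1}^r+\varepsilon^2(Q(x)-y).$$
Then $\Psi(0,v)=0$, and the derivative in $w$ at $(0,v)$ is onto. The implicit function theorem gives $\varepsilon\ne0$ and $w\in V$ with $\Psi(\varepsilon,w)=0$. This says that $Q(x+w/\varepsilon)=y$.
\end{proof}

From here up to and including Theorem~\ref{thm:char}, \emph{we assume that $F$ has no zero at infinity}. The letter $U$ denotes a subspace of $V$, and
$$d=r(r+1)^2+1.$$

\begin{lemma}\label{lem:ray}
The cone $H(U)$ is closed. If $Q(x+U)$ contains a ray $y+\R_+e$, then $e\in H(U)$. If $Q(x+U)$ is convex, then so is $H(U)$.
\end{lemma}

\begin{proof}
There is $\delta>0$ with $\|H(v)\|\ge\delta\|v\|^2$ on $V$, so $H(U)$ is closed. Suppose that $Q(x+v_t)=y+te$ with $v_t\in U$ for all $t\ge0$. The same bound shows that $v_t/\sqrt t$ stays bounded as $t\to\infty$. Any limit point $v$ satisfies $H(v)=e$. Finally, a convex $Q(x+U)$ contains rays in all directions of $\conv H(U)$, by Lemma~\ref{lem:RG}.
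\end{proof}

The subspace in the next lemma comes from an argument of Knill, Laflamme and Viola \cite[2000]{KLV}. Li and Poon \cite[2011]{LP} used such subspaces to prove that numerical ranges are star-shaped.

\begin{lemma}\label{lem:KLV}
Every subspace $W\subset V$ with $\dim W\ge d$ contains a subspace $E$ of dimension $r+1$ on which $H(v)=\|v\|^2e$ for a fixed $e\in\R^r$. Moreover:
\begin{enumerate}
\item[(a)] $Q(x+U)+\R_+e\subset Q(x+U)$ for every $x$ and every $U\supset E$;
\item[(b)] $-e\notin H(V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q=r(r+1)+1$. Choose unit vectors $v_1,\dots,v_q\in W$ successively, with $v_j^Tv_l=0$ and $v_j^TA_iv_l=0$ for all $i$ and $j\ne l$. Each step imposes at most $(r+1)(q-1)<d$ linear conditions, so this is possible.

Tverberg's theorem \cite{Tverberg} says that any $(m-1)(r+1)+1$ points of $\R^r$ can be split into $m$ groups whose convex hulls meet. Apply it to the points $H(v_j)$ with $m=r+1$. We get a point $e$, disjoint index sets $I_1,\dots,I_{r+1}$, and convex combinations $e=\sum_{j\in I_l}t_jH(v_j)$. The vectors $w_l=\sum_{j\in I_l}\sqrt{t_j}\,v_j$ are orthonormal and pairwise $A_i$-orthogonal, and $H(w_l)=e$. Let $E$ be their span.

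(a) Given $x'\in x+U$, choose a unit vector $v\in E$ with $g_i(x')^Tv=0$ for all $i$. Then $Q(x'+tv)=Q(x')+t^2e$.

(b) Suppose that $H(w)=-e$ with $w\in V$. Choose a unit vector $v\in E$ with $w^TA_iv=0$ for all $i$. Then $H(v+w)=0$, so $w=-v$ and $e=-e$. Thus $H(v)=0$, a contradiction.
\end{proof}

For definite maps, detecting non-convexity on the faces of the convex hull is the approach of Dymarsky \cite[2014]{Dym} and Dymarsky et al.\ \cite[2018]{DGVP}. We follow it, and iterate as in facial reduction \cite{BW}.

\begin{definition}
For $\theta=(\lambda^1,\dots,\lambda^r)\in(\R^r)^r$ put $U^0=U$, $U^j=(U^{j-1})_{\lambda^j}$ and $U_\theta=U^r$. We call $\theta$ a chain on $U$ if $A_{\lambda^j}|_{U^{j-1}}\succeq0$ for all $j$. Zero entries are allowed. A minimizing flat is a flat $x+V_\theta$, where $\theta$ is a chain on $V$ and
\begin{equation}\label{eq:flat}
g_{\lambda^j}(x)\perp V^{j-1},\qquad j=1,\dots,r.
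\end{equation}
\end{definition}

Thus a minimizing flat arises from a translate of $V$ by passing successively to the minimizers of $f_{\lambda^1},\dots,f_{\lambda^r}$. All of its points satisfy \eqref{eq:flat}. Its image under $Q$ is the intersection of a section of $\RF$ with an affine subspace.

Call a chain on $U$ \emph{terminal} if no form $A_\mu|_{U_\theta}$ is positive semidefinite and non-zero. Terminal chains exist, because every step with a non-zero form lowers the dimension of $\{A_\mu|_{U^j}~|~\mu\in\R^r\}$. For a terminal chain put $U_*=U_\theta$ and $S=\conv H(U_*)$. Then:
\begin{enumerate}
\item[(T1)] If $v_1,\dots,v_q\in U$ and $\sum H(v_l)=0$, then all $v_l$ lie in $U_*$.
\item[(T2)] $S$ is a subspace of $\R^r$, and $S^\perp=\{\lambda~|~A_\lambda|_{U_*}=0\}$.
\end{enumerate}
For (T1), suppose that all $v_l$ lie in $U^{j-1}$. The numbers $v_l^TA_{\lambda^j}v_l$ are non-negative with sum zero, so all $v_l$ lie in $U^j$. For (T2), a convex cone that is not a subspace admits a linear functional which is non-negative and not identically zero on it. Terminality excludes this.

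It follows that $U_*=\{v\in U~|~-H(v)\in\conv H(U)\}$. So $U_*$ does not depend on the chain.

\begin{definition}
The flat $x+U$ is defective if $\dim U_*\ge d$, or if there are $\lambda\in\R^r$ and $x'\in x+U$ with $A_\lambda|_{U_*}=0$ and $g_\lambda(x')\not\perp U_*$.
\end{definition}

\begin{lemma}\label{lem:step}
Let $C=Q(x+U)$.
\begin{enumerate}
\item[(a)] If $C$ is convex, then $x+U$ is not defective.
\item[(b)] Suppose that $C$ is non-convex, $x+U$ is not defective, and $\dim U>2d$. Then some $f_\lambda$ is non-constant and bounded below on $x+U$, and its set of minimizers has a non-convex image under $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
\noindent[Proof of (a)]: Suppose that $\dim U_*\ge d$, and apply Lemma~\ref{lem:KLV} with $W=U_*$. Then $e\in S$. By (T2) and Lemma~\ref{lem:ray}, $-e\in S\subset\conv H(U)=H(U)$. This contradicts Lemma~\ref{lem:KLV}(b).

Next let $x'\in x+U$, $v\in U_*$ and $b=(g_i(x')^Tv)_{i=1}^r$. Since $-H(v)\in\conv H(U)$, Lemma~\ref{lem:RG} gives
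$$Q(x')+2tb=Q(x'+tv)-t^2H(v)\in C\qquad\text{for all }t\in\R.$$
By Lemma~\ref{lem:ray}, $b=H(v_+)$ and $-b=H(v_-)$ for some $v_\pm\in U$. By (T1), $v_+\in U_*$. If $A_\lambda|_{U_*}=0$, it follows that $g_\lambda(x')^Tv=\lambda^TH(v_+)=0$.

\medskip\noindent[Proof of (b)]: Let $\pi$ be the orthogonal projection of $\R^r$ onto $S^\perp$. Let $W$ be a complement of $U_*$ in $U$, so that $\dim W>d$. Since the flat is not defective, $\pi Q$ has zero derivative along $U_*$ at every point of $x+U$. Hence $\pi C=\pi Q(x+W)$.

The origin is not in the compact set $\conv\{\pi H(w)~|~w\in W,\ \|w\|=1\}$. Otherwise $\sum H(w_l)\in S$ for some non-zero vectors $w_l\in W$. By (T2) we could cancel this sum with vectors from $U_*$, and (T1) would give $w_l\in U_*$. Separating the origin from this compact set yields $\mu\in S^\perp$ with $A_\mu|_W\succ0$.

By Lemma~\ref{lem:RG} and Carath\'eodory's theorem for cones, $\conv\pi C$ is the image of the map
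$$W^{r+1}\ni(w_0,\dots,w_r)\longmapsto\pi Q(x+w_0)+\sum_{l=1}^r\pi H(w_l).$$
The inner product of this map with $\mu$ is coercive. So $\conv\pi C$ is closed, and $\mu^Ty$ is bounded below on it. By Lemma~\ref{lem:RG}, $\conv C$ is invariant under translation by $S$. Therefore $\conv C=\pi^{-1}(\conv\pi C)$ is also closed, and $\mu^Ty$ is bounded below on it.

Apply Lemma~\ref{lem:KLV} to $W$. The resulting vector $e$ is parallel to the affine hull of $C$, and $\mu^Te>0$. Take $y\in(\conv C)\setminus C$. There is a largest $t\ge0$ such that $y^*=y-te\in\conv C$. The point $y^*$ lies on the relative boundary of $\conv C$, and $y^*\notin C$ by Lemma~\ref{lem:KLV}(a).

A proper supporting hyperplane at $y^*$ gives $\lambda$ such that $f_\lambda$ is non-constant on $x+U$ and has minimum $\lambda^Ty^*$ there. Write $y^*$ as a convex combination of points of $C$ with positive weights. All these points are images of minimizers of $f_\lambda$, whereas $y^*$ is not.
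\end{proof}

\begin{theorem}\label{thm:char}
Suppose that $F$ has no zero at infinity. Then $\RF$ is non-convex if and only if one of the following holds:
\begin{enumerate}
\item[(D1)] there is $\lambda$ with $A_\lambda|_V\succeq0$ and $A_\lambda\not\succeq0$;
\item[(D2)] some minimizing flat is defective;
\item[(D3)] some minimizing flat of dimension at most $2d$ has a non-convex image under $Q$.
\end{enumerate}
\end{theorem}

\begin{proof}
\noindent[Proof for sufficiency]: Suppose that $\RF$ is convex. Then its sections are convex, and so are the images of all minimizing flats. This excludes (D3), and also (D2) by Lemma~\ref{lem:step}(a). By \eqref{eq:RG} and Lemma~\ref{lem:ray}, $H(\R^n)\subset H(V)$. This excludes (D1).

\noindent[Proof for necessity]: Suppose that none of (D1)--(D3) holds. Assume that some $Q(x+V)$ is non-convex. The flat $x+V$ is minimizing, with $\theta=0$. As (D2) and (D3) fail, Lemma~\ref{lem:step}(b) applies to every minimizing flat with non-convex image. We can therefore apply it $r$ times in succession, padding shorter chains with zeros. Each application lowers the dimension of the affine hull of the image. We arrive at a non-convex image of dimension zero, which is impossible.

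Hence all sections are convex. By Lemma~\ref{lem:ray}, $H(V)$ is a closed convex cone. Since (D1) fails, every linear functional that is non-negative on $H(V)$ is non-negative on $H(\R^n)$. So $H(\R^n)\subset H(V)$. Convex sections are stable under adding elements of $H(V)$, and \eqref{eq:RG} follows.
\end{proof}

We now drop the assumption on zeros at infinity and take $r=2$. Let $P$ be the orthogonal projector onto $V$. We use the following result for pairs.

\begin{lemma}[Nguyen, Chu and Sheu {\cite[Theorem 4.2]{NCS}}]\label{lem:NCS}
Let $A\ne0$. The range of $(x^TAx+2a^Tx,\ x^TBx+2b^Tx)$ is non-convex if and only if all of the following hold: $B=\nu A$ for some $\nu$; the vectors $a$ and $c=b-\nu a$ lie in $\mathcal R(A)$; $c\ne0$; and one of $\pm A$ has exactly one negative eigenvalue and is positive semidefinite on $c^\perp$.
\end{lemma}

\begin{theorem}\label{thm:two}
Let $r=2$. Then $\RF$ is non-convex if and only if there are a basis $\lambda,\mu$ of $\R^2$ and a point $x\in\R^n$ satisfying one of the following:
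\begin{enumerate}
\item[(E1)] $A_\lambda|_V\succeq0$, $g_\lambda(x)\perp V_\lambda$, and $A_\lambda\not\succeq0$;
\item[(E2)] $A_\lambda\succeq0$, $g_\lambda(x)\perp V$, $A_\mu|_{V_\lambda}\succeq0$, $g_\mu(x)\perp(V_\lambda)_\mu$, and $A_\mu|_{\mathcal N(A_\lambda)}\not\succeq0$;
\item[(E3)] $A_\lambda|_V=0$, the matrix $D=PA_\mu P$ has exactly one negative eigenvalue, the vectors $Pg_\mu(x)$ and $c=Pg_\lambda(x)$ lie in $\mathcal R(D)$, $c\ne0$, and $c^TD^\dagger c\le0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $D$ have exactly one negative eigenvalue, and let $0\ne c\in\mathcal R(D)$. After a congruence, $D={\rm diag}(-1,I,0)$ and $c=(c_1,c',0)$. Both $D|_{c^\perp}\succeq0$ and $c^TD^\dagger c\le0$ are then equivalent to $\|c'\|\le|c_1|$. Applying Lemma~\ref{lem:NCS} on $x+V$, we find that (E3) holds for some basis exactly when $Q(x+V)$ is non-convex. (If both Hessians vanish on $V$, the section is convex and (E3) fails.)

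\noindent[Proof for sufficiency]: Under (E3) a section is non-convex. Under (E1), choose $h$ with $h^TA_\lambda h<0$. As $f_\lambda$ is bounded below on $x+V$, we have $Q(x)+H(th)\notin Q(x+V)$ for large $t$. Under (E2), choose $h\in\mathcal N(A_\lambda)$ with $h^TA_\mu h<0$. A preimage of $Q(x)+H(th)$ in $x+V$ would minimize $f_\lambda$, and hence lie in $x+V_\lambda$. Since $f_\mu$ is bounded below there, no preimage exists for large $t$. In both cases \eqref{eq:RG} fails.

\noindent[Proof for necessity]: Suppose that $y=Q(x)+H(h)\notin Q(x+V)$ and that neither (E1) nor (E3) occurs. Then $Q(x+V)$ is convex, so some $\lambda\ne0$ satisfies
$$f_\lambda(x)+h^TA_\lambda h\le\inf_{x+V}f_\lambda.$$
Since (E1) fails, $A_\lambda\succeq0$. Hence $A_\lambda h=0$, and $x$ minimizes $f_\lambda$ on $x+V$. Complete $\lambda$ to a basis $\lambda,\mu$. The interval $f_\mu(x+V_\lambda)$ contains $f_\mu(x)$. It omits $f_\mu(x)+h^TA_\mu h$, because $y\notin Q(x+V)$. Changing the sign of $\mu$ if necessary, we get $h^TA_\mu h<0$, and the interval is bounded below. This is (E2).
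\end{proof}

\section{A Procedure for Checking Convexity of $\RF$}\label{sec:alg}

Conditions (D1)--(D3), (E1) and (E2) involve the $n$ coordinates of $x$ only through linear algebra. The number of the other unknowns can be bounded in terms of $r$. We eliminate $x$ and use the following theorem: first-order sentences over the reals with a fixed number of variables, and with densely encoded integer polynomials, are decidable in polynomial time \cite{Renegar}.

Let $\vartheta$ be a parameter in a real space of fixed dimension. A set of parameters is \emph{tame} if a quantifier-free formula for it can be computed from $F$ in polynomial time. A matrix $M(\vartheta)$ is \emph{tame} if we can compute in polynomial time a partition of the parameter space into tame sets, together with an expression of $M$ on each piece as a polynomial matrix divided by a polynomial without zeros there. A subspace is \emph{tame} if its orthogonal projector is.

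\begin{lemma}\label{lem:tame}
Tameness is preserved by a bounded number of sums, products, transpositions, formations of block matrices and passages to null spaces. For tame data, each of the following conditions defines a tame set:
\begin{enumerate}
\item[(a)] $M$ has a given rank;
\item[(b)] the symmetric matrix $M$ is positive semidefinite;
\item[(c)] $Mx=b$ has a solution;
\item[(d)] $Mx=b$ has a solution with $M'x\ne b'$.
\end{enumerate}
\end{lemma}

\begin{proof}
With a fixed number of variables, products, powers of polynomial order and characteristic polynomials of polynomial matrices are computable in polynomial time, for instance by interpolation. Write $\det(tI-M^TM)=t^j\chi(t)$ with $\chi(0)\ne0$. The value of $j$ is determined by which coefficients vanish, so we may split each piece according to $j$. This gives (a). On each new piece, the projector onto $\mathcal N(M)$ is $\chi(M^TM)/\chi(0)$. A bounded number of these operations keeps the number of pieces, the degrees and the bit sizes polynomial.

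Condition (b) says that all coefficients of $\det(tI+M)$ are non-negative. Condition (c) says that $M$ and $(M~b)$ have equal rank. Condition (d) says that (c) holds and that appending the rows of $(M'~b')$ raises the rank of $(M~b)$.
\end{proof}

If $U$ has projector $P_U$, then $U_\lambda$ is the common null space of $I-P_U$ and $P_UA_\lambda$. So all subspaces occurring in a chain are tame, with the entries of the chain as parameters.

\begin{lemma}\label{lem:test}
For fixed $r$, each of (D1)--(D3) can be tested in polynomial time. For $r=2$, so can each of (E1)--(E3).
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tame}, each of (D1), (E1) and (E2) asks whether a tame set of multipliers is non-empty.

For (D2), take as unknowns a chain $\theta$ on $V$, a chain $\theta'$ on $U=V_\theta$, and $\lambda\in\R^r$. Terminality of $\theta'$ is expressed with a universal quantifier over $\mu\in\R^r$, and then $U_*=U_{\theta'}$. We require one of two things:
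\begin{itemize}
\item the linear system \eqref{eq:flat} is solvable and $\dim U_*\ge d$;
\item $A_\lambda|_{U_*}=0$, and \eqref{eq:flat} has a solution $x$ with $g_\lambda(x)\not\perp U_*$.
\end{itemize}
Both conditions are tame.

For (D3), run through the $n^{2d}$ ways to select $2d$ columns, with repetitions, of the projector onto $V_\theta$. Let $B(\theta)$ be the resulting matrix. Require that $\theta$ be a chain and that ${\rm rank}\,B=\dim V_\theta$. For $w\in\R^{2d}$,
$$f_i(x+Bw)-f_i(x)=w^TB^TA_iBw+2b_i^Tw,\qquad b_i=B^Tg_i(x)\in\R^{2d}.$$
Treat $b_1,\dots,b_r$ as new unknowns. The existence of $x$ satisfying \eqref{eq:flat} and $B^Tg_i(x)=b_i$ for all $i$ is a tame condition on $(\theta,b)$. Let $G(w)$ be the vector with components $w^TB^TA_iBw+2b_i^Tw$. Its range is a translate of $Q(x+V_\theta)$. It is non-convex exactly when
$$\exists w,w'\ \ \exists t\in[0,1]\ \ \forall w'':\quad G(w'')\ne tG(w)+(1-t)G(w').$$
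After clearing denominators, we have polynomially many sentences in a fixed number of variables.

Finally, (E3) can hold only if $\{\lambda~|~A_\lambda|_V=0\}$ is a line. Let $\lambda$ be a rational generator, and complete it to a rational basis $\lambda,\mu_0$. Condition (E3) is unchanged if we rescale $\lambda$, multiply $\mu$ by a positive number, or add a multiple of $\lambda$ to $\mu$. So it suffices to try $\mu=\pm\mu_0$. The two range conditions are linear in $x$. If they are solvable, the resulting vectors $c$ form a rational flat $\Gamma$. If $0\in\Gamma$, we check whether $D^\dagger$ fails to be positive definite on $\Gamma$. If $0\notin\Gamma$, we check whether $\inf_{c\in\Gamma}c^TD^\dagger c\le0$, noting that a finite infimum is attained. These checks and the inertia of $D$ need only rational linear algebra.
\end{proof}

The complete procedure is as follows.

\begin{description}
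\item[Given] The rational coefficients of $Q$ and $L$.
\item[Step 0] Compute $V$ and $P$. If $r=1$, append the function $f_2=0$. If now $r=2$, test (E1)--(E3). Report ``non-convex'' if one of them holds and ``convex'' otherwise, and stop.
\item[Step 1] If there is a regular zero at infinity, report ``convex'' and stop.
\item[Step 2] If there is a zero at infinity, report ``degenerate'' and stop.
\item[Step 3] Test (D1)--(D3). Report ``non-convex'' if one of them holds and ``convex'' otherwise.
\end{description}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
The answers are correct by Theorem~\ref{thm:two}, Lemma~\ref{lem:regular} and Theorem~\ref{thm:char}. Steps 0 and 3 take polynomial time by Lemma~\ref{lem:test}.

Let $\Delta(v)$ be the Gram matrix of $PA_1v,\dots,PA_rv$. Its entries are quadratic forms in $v$. Steps 1 and 2 ask, respectively, whether
$$\|H(v)\|^2+(\tau\det\Delta(v)-1)^2=0\qquad\text{and}\qquad\|H(v)\|^2+(\|v\|^2-1)^2=0$$
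are solvable with $v\in V$ and $\tau\in\R$. Each left side is a polynomial of fixed degree in a fixed number of quadratic functions, so Theorem~\ref{thm:GP} applies. These two tests also recognize non-degeneracy, for every fixed $r$.
\end{proof}

\begin{example}
Let $r=2$ and $f_2(x)=\|x\|^2$, and suppose that $A_1$ is not a multiple of $I$. Then $\RF$ is convex if and only if $V$ contains eigenvectors of $A_1$ for both its smallest and its largest eigenvalue.

Indeed, if $V$ misses one of these eigenspaces, some $\pm A_1+tI$ is positive definite on $V$ without being positive semidefinite. Then (E1) holds. Otherwise $V$ contains an eigenvector for the smallest eigenvalue of every $A_\lambda$. This excludes (E1), and it excludes $A_\lambda|_V=0$ for $\lambda\ne0$, hence (E3). In (E2) we would have $\mathcal N(A_\lambda)\ne\{0\}$, and so $V_\lambda\ne\{0\}$. On $\mathcal N(A_\lambda)$ the form $A_\mu$ is a multiple of the identity. It cannot be positive semidefinite on $V_\lambda$ without being so on $\mathcal N(A_\lambda)$.
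\end{example}

\section{Implications}\label{sec:impl}

We first show that the procedure covers generic maps, as well as Polyak's condition in any fixed dimension $r$.

\begin{corollary}
Fix $r$.
\begin{enumerate}
\item[(a)] For given $n$ and $L$, the tuples $(A_1,\dots,A_r)$ for which $F$ is degenerate form a set of measure zero.
\item[(b)] If $A_\mu|_V\succ0$ for some $\mu$, then $F$ is non-degenerate, and $\RF$ is non-convex if and only if (D1) or (D3) holds.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $v$ range over the unit sphere of $V$. The map $(A_1,\dots,A_r,v)\mapsto H(v)$ is a submersion. By the parametric transversality theorem, for almost all tuples every zero at infinity is regular.

(b) There is no zero at infinity. For every $U\subset V$ the chain $(\mu,0,\dots,0)$ gives $U_*=\{0\}$, so no flat is defective. Now apply Theorem~\ref{thm:char}.
\end{proof}

Next, write $X-xx^T\succeq0$ as a sum of rank-one matrices. Lemma~\ref{lem:RG}, applied to $F$, then gives the familiar description
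$$\conv\RF=\Big\{\Big(\big({\rm tr}(A_iX)+2a_i^Tx+a_{i0}\big)_{i=1}^r,\ L(x)\Big)~\Big|~X\succeq xx^T\Big\}.$$
So $\RF$ is convex exactly when the semidefinite relaxation decides the solvability of $F(x)=y$ correctly for every $y$.

\begin{corollary}
For systems of four quadratic equations and arbitrarily many linear equations, it is $\forall\R$-complete to decide whether the semidefinite relaxation is exact in this sense for all right-hand sides.
\end{corollary}

Finally, the criteria for pairs in \cite{FO16,NCS} certify non-convexity by a few numbers, namely a direction in the plane or two levels. For four quadratic functions and arbitrarily many affine ones, a criterion that can be checked efficiently is unlikely to exist.

\begin{corollary}
Let $r\ge4$. Unless ${\rm NP}=\exists\R$, non-convexity of $\RF$ has no certificates of polynomial bit size that can be verified in polynomial time.
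\end{corollary}

\begin{proof}
Such certificates would place an $\exists\R$-complete problem in NP.
\end{proof}

\section{Conclusion}

For two quadratic functions, non-convexity of the range is a separation of level sets, and it can be detected in polynomial time. A polynomial-time test still exists when arbitrarily many affine functions are added. It also exists for any fixed number of quadratic functions if the map is non-degenerate. With four quadratic functions and no such assumption, separation can encode any system of real polynomial equations, and the problem is $\forall\R$-complete.

Our construction uses three functions to create the $p$ blocks and a fourth to select a line in each block. We do not know whether the fourth can be dispensed with. Degenerate maps with $r=3$ are the one case of $({\rm P}_r)$ whose complexity remains undetermined.

\end{document}
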